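\documentclass[review,sort&compress,times,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\begin{frontmatter}
\title{Exact Robustness Limits of Linear Sampled-data Control for Infinite-dimensional Systems with Rank-one Unbounded Perturbations and Tame Zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a system on a reflexive Banach space with finitely many inputs and outputs, an unbounded control operator, and a bounded output operator. The generator is subject to an admissible rank-one Desch--Schappacher perturbation $cD$, coupled to both the input and the output. The gain $c$ is an unknown element of a compact set $K\ni0$. We ask when one linear sampled-data controller stabilizes all these plants. A necessary condition is that the essential growth bound be negative and that $V_K(c)>\delta\re\lambda$ whenever an unstable mode $\lambda$ is uncontrollable or unobservable at some complex gain $c$. Here $V_K$ is the Green function of $K$, and $\delta$ is the transport lag around the perturbation. We prove that this condition is also sufficient if the unstable zeros of the two transfer functions that couple the perturbation to the controller are tame, meaning that they have bounded real parts and bounded vertical density. The controller can then be chosen periodic and finite-dimensional.
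\end{abstract}
\end{frontmatter}

\section{Introduction}
Let $X$ be a reflexive Banach space, and let $U$ and $Y$ be finite-dimensional. We study the plant
\begin{equation}\label{eq:plant}
\dot x(t)=(A+cD)x(t)+Bu(t),\qquad y(t)=Cx(t),\qquad x(0)=x^0\in X,
\end{equation}
connected to the linear sampled-data controller
\begin{equation}\label{eq:controller}
u(t)=\sum_{j=0}^kF_{kj}\,y(t_j),\qquad t_k\le t<t_{k+1}.
\end{equation}
The operator $A$ generates a strongly continuous semigroup, $C$ is bounded, and $B$ maps $U$ into the extrapolation space $X_{-1}$. The perturbation has the form $Dx=d\,Hx$, with a bounded functional $H$ and an admissible element $d\in X_{-1}$. This is how an uncertain nonlocal boundary condition enters a partial differential equation. The constant $c$ is known only to lie in a compact set $K\subset\C$ containing $0$. The instants $0=t_0<t_1<\cdots\to\infty$ and the gains $F_{kj}\in\mathcal L(Y,U)$ are at our disposal, but must not depend on $c$. For which sets $K$ can exponential stability be achieved?

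For a single plant, conditions for sampled-data stabilizability are given in \cite{RT,Logemann}, and fast sampling of a continuous-time feedback is analyzed in \cite{LRT}. Wakaiki and Yamamoto \cite{WY} showed that a stable sampled-data loop with a bounded control operator tolerates certain small unbounded perturbations. Our starting point is the theorem of Wakaiki \cite{Wakaiki}, which allows $B$ to be unbounded and $D$ to be any Desch--Schappacher perturbation. It states that a given stabilizing sampled state feedback remains stabilizing for $0\le c\le c^*$, for some $c^*>0$. It leaves open how large the tolerated set can be made by designing the controller.

For time-invariant controllers, design problems with one uncertain parameter lead to Nevanlinna--Pick interpolation \cite{KT}. Periodic controllers can do much better. For finite-dimensional plants they improve gain margins, in many cases without bound \cite{KPT,FG}, and they stabilize large sets of plants \cite{Olbrot,Miller}. Periodic control of delay systems has been studied by averaging in \cite{SL}. We are not aware of an earlier exact description of what time-varying linear control can achieve for the distributed plant \eqref{eq:plant}.

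Call $(\lambda,c)\in\C^2$ a hidden pair if $\lambda$ is an uncontrollable or unobservable eigenvalue of $A+cD$. Let $\delta$ be the shortest time in which a signal entering through $d$ can reach $H$, either directly or by way of the controller. We assume that the latter path exists. Apart from a condition on the essential spectrum, our criterion is
\begin{equation}\label{eq:intro}
V_K(c)>\delta\re\lambda\qquad\text{for all hidden pairs with }\re\lambda\ge0,
\end{equation}
where $V_K$ is the Green function of $K$ with pole at infinity. It is necessary for every controller \eqref{eq:controller}, regardless of its memory and sampling rate. It is sufficient when the unstable zeros of $H(sI-A)^{-1}B$ and $C(sI-A)^{-1}d$ are tame in the sense of Definition~\ref{def:tame}. This allows finitely many zeros as well as infinite vertical chains. Neither admissibility of $B$ nor analyticity of the semigroup is required.

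Under these assumptions, and for a stabilizable nominal plant, the supremum of the radii of the discs $\{|c|\le r\}$ that can be stabilized is
\[
\inf\big\{|c|\,e^{-\delta\re\lambda}:\ (\lambda,c)\text{ is a hidden pair},\ \re\lambda\ge0\big\}.
\]
If $\delta=0$, only hidden pairs with $c$ in the polynomial hull of $K$ matter. If $\delta>0$, a gain outside this hull, even a nonreal one, can rule out a real interval all of whose members are stabilizable.

Necessity follows from the Bernstein--Walsh inequality, since for $\delta>0$ the state at time $t$ is a polynomial in $c$ of degree at most $1+t/\delta$. The difficulty is to attain this bound. As in the probing controllers of \cite{Miller}, we use the plant itself to multiply stored data by the unknown $c$. In infinite dimensions each probe leaves a transient that corrupts later probes. We overcome this by iterative refinement with geometrically growing probes. The resulting large transient is removed at an arbitrarily high exponential rate by a step of act-and-wait type \cite{Insperger}. Its effect on the zero dynamics is then cancelled by replaying recorded signals whose products with $c$ have already been measured.

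Section~\ref{sec:prelim} introduces the quantities in \eqref{eq:intro}. The theorem is stated and proved in Section~\ref{sec:main}. In Section~\ref{sec:examples} we apply it to a heated rod and compute the optimal gain margin of a class of plants with dead time.

\paragraph*{Notation}
We write $\C_\alpha=\{s:\re s>\alpha\}$. Function spaces are over $\mathbb R_+$ unless stated otherwise, and functions on an interval are extended by zero. The space $L^p_\gamma$ has the norm $\|e^{\gamma t}f\|_{L^p}$, and $\sigma_t$ is the right shift by $t$. The Laplace transform of $f$ is $\hat f$. A transfer function and the causal operator it defines are denoted by the same letter. The symbol $\lesssim$ means inequality up to a constant factor.

\section{Preliminaries}\label{sec:prelim}
\subsection{The perturbed plant}
Let $(T(t))_{t\ge0}$ be the semigroup generated by $A$. We keep the symbols $A$ and $T(t)$ for the extensions to $X_{-1}$, and put
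\[
G_{11}(s)=H(sI-A)^{-1}d,\quad G_{12}(s)=H(sI-A)^{-1}B,\quad G_{21}(s)=C(sI-A)^{-1}d.
\]

\begin{assumption}\label{ass}\normalfont
The complex Banach space $X$ is reflexive, $U$ and $Y$ are finite-dimensional, $B\in\mathcal L(U,X_{-1})$, $C\in\mathcal L(X,Y)$, and $D=dH$ with $H\in X^*$ and $d\in X_{-1}$. For some $q\in[1,\infty)$,
\[
\Phi_tw:=\int_0^tT(t-s)d\,w(s)\dd s\in X\qquad\text{for all }t>0,\ w\in L^q(0,t).
\]
Neither $G_{12}$ nor $G_{21}$ vanishes identically on a right half-plane.
\end{assumption}

Every $cD$ is then a Desch--Schappacher perturbation \cite[Corollary~III.3.4]{EN}. By \cite[Section~2]{Wakaiki}, the part of $A+cD$ in $X$ generates a semigroup $T_c$ with the same extrapolation space, and $S_c(t)=\int_0^tT_c(s)B\dd s$ is a continuous $\mathcal L(U,X)$-valued function. If $u$ has locally bounded variation and vanishes for $t<0$, the solution of \eqref{eq:plant} is
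\begin{equation}\label{eq:solution}
x(t)=T_c(t)x^0+\int_{[0,t]}S_c(t-s)\dd u(s).
\end{equation}
Equivalently,
\begin{equation}\label{eq:loop}
x(t)=T(t)x^0+\int_{[0,t]}S_0(t-s)\dd u(s)+\Phi_tw,\qquad w=cz,\quad z=Hx.
\end{equation}
By $L^q$ duality, $H\Phi_tw=(g_{11}*w)(t)$ and $C\Phi_tw=(g_{21}*w)(t)$ with locally integrable kernels. Solving the Volterra equation for $w$ by its Neumann series shows that $T_c(t)$ and $S_c(t)$ are entire in $c$, locally uniformly in $t$.

Since $X$ is reflexive, $T(\cdot)^*$ is strongly continuous, so $CT(\cdot)$ is norm continuous. It follows from \eqref{eq:loop} that the functions $CT_c(\cdot)x^0$, with $\|x^0\|\le1$ and $c$ in a compact set, are equicontinuous on bounded intervals.

\subsection{Lag, hidden pairs and zeros}
A linear operator between signal spaces \emph{has lag} $a\ge0$ if, for every $t\geq 0$, its output on $[0,t+a]$ is determined by its input on $[0,t]$. Causal means lag $0$. With $\inf\emptyset=\infty$, define
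\[
\delta_{11}=\inf\supp g_{11},\qquad\delta_{12}=\inf\supp HS_0(\cdot),\qquad\delta_{21}=\inf\supp g_{21}.
\]
These are the largest lags of the maps $w\mapsto z$, $u\mapsto z$ and $w\mapsto y$. We set
\[
\delta_0=\delta_{12}+\delta_{21}<\infty,\qquad\delta=\min\{\delta_{11},\delta_0\}.
\]

\begin{definition}\normalfont
The pair $(\lambda,c)\in\C^2$ is \emph{hidden} if there is a nonzero $x\in X$ with $(\lambda I-A-cD)x=0$ and $Cx=0$, or a nonzero $\psi\in(X_{-1})^*$ with $\psi(\lambda I-A-cD)=0$ and $\psi B=0$.
\end{definition}

The essential growth bound is $\omega_{\rm ess}(A)=\lim_{t\to\infty}t^{-1}\log\|T(t)\|_{\rm ess}$, where $\|\cdot\|_{\rm ess}$ is the distance to the compact operators. If $\omega_{\rm ess}(A)<-\omega$, then $G_{12}$ and $G_{21}$ are meromorphic near $\overline{\C_{-\omega}}$ with finitely many poles \cite[Section~V.3]{EN}. A zero of a row or column is a common zero of its entries, counted with the least of their multiplicities.

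\begin{definition}\label{def:tame}\normalfont
A finite or infinite sequence in $\C$ is \emph{tame} if its real parts are bounded and the numbers of its terms in horizontal strips of height one are uniformly bounded.
\end{definition}

\subsection{The Green function}
For a nonempty compact set $K\subset\C$, let
\[
V_K(c)=\sup\Big\{\tfrac1n\log|p(c)|:\ n\ge1,\ p\text{ a polynomial},\ \deg p\le n,\ \max_K|p|\le1\Big\}.
\]
This function takes values in $[0,\infty]$. It vanishes precisely on the polynomial hull $\widehat K$, the union of $K$ and the bounded components of its complement. If $K$ has positive capacity, then outside $\widehat K$ it is the Green function with pole at infinity \cite[Section~5.5]{Ransford}. The definition gives the Bernstein--Walsh inequality
\begin{equation}\label{eq:BW}
|p(c)|\le e^{nV_K(c)}\max_K|p|\qquad\text{if }\deg p\le n\text{ and }V_K(c)<\infty.
\end{equation}

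\subsection{Periodic operators and controllers}
For $L>0$, let $\mathcal P_L$ consist of the causal linear operators $Q$ on $L^2_\loc$ that commute with $\sigma_L$ and whose blocks $Q^{(j)}:L^2(0,L)\to L^2(jL,(j+1)L)$ are compact, with exponentially decaying norms. Then $\|Q\|_{\mathcal L(L^2)}\le\sum_j\|Q^{(j)}\|$. For $\varepsilon>0$, this class contains the convolutions with kernels in $L^1_\varepsilon$ and is invariant under multiplication on either side by $H^\infty(\C_{-\varepsilon})$.

\begin{lemma}\label{lem:periodic}
Let $Q\in\mathcal P_L$ and $\varphi_j(s)=j/(s+j)$.
\begin{enumerate}
\item $I-cQ$ is bijective on $L^2_\loc$ for every $c\in\C$.
\item $\varphi_jQ\varphi_j\to Q$ in $\mathcal L(L^2)$ as $j\to\infty$.
\item If $I-cQ$ is invertible on $L^2$ for all $c$ in a compact set, then for all small $\gamma>0$ the inverses are bounded on $L^2_\gamma$, uniformly in $c$.
\end{enumerate}
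\end{lemma}
\begin{proof}
By compactness, the compressions of $Q$ to sufficiently short intervals have small norm. Solving on successive intervals proves the first assertion.

For the second, we may assume by approximation that $Q$ has finitely many nonzero blocks, each with a smooth kernel of compact support in the open square. Then $\frac{\mathrm d}{\mathrm dt}Q$ and $Q\frac{\mathrm d}{\mathrm dt}$ are bounded. The claim follows from $1-\varphi_j=s/(s+j)$ and $\|(s+j)^{-1}\|_\infty=1/j$.

The third holds because $e^{\gamma t}Qe^{-\gamma t}\to Q$ in $\mathcal L(L^2)$ as $\gamma\to0$, by dominated convergence in the sum over blocks.
\end{proof}

\begin{definition}\normalfont
The controller \eqref{eq:controller} \emph{stabilizes $K$ with decay rate greater than $\omega$} if there are $M\ge1$ and $\widetilde\omega>\omega$ such that $\|x(t)\|\le Me^{-\widetilde\omega t}\|x^0\|$ for all $c\in K$, $x^0\in X$ and $t\ge0$. It is \emph{periodic} if $t_k=k\tau$ for some $\tau>0$ and, for some $n\geq1$, we have $F_{k+n,j+n}=F_{kj}$, with $F_{kj}=0$ unless $\lfloor k/n\rfloor=\lfloor j/n\rfloor$.
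\end{definition}

A periodic controller stores at most $n$ samples, so it is finite-dimensional.

\section{Characterization of the stabilizable sets of perturbations}\label{sec:main}
We call the plant \emph{real} if its spaces and the data $A,B,C,H,d$ are complexifications of real ones.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $K\subset\C$ be compact with $0\in K$, and let $\omega\ge0$. Consider the conditions
\begin{itemize}
\item[\rm(a)] $\omega_{\rm ess}(A)<-\omega$;
\item[\rm(b)] $V_K(c)>\delta(\re\lambda+\omega)$ for every hidden pair $(\lambda,c)$ with $\re\lambda\ge-\omega$.
\end{itemize}
\begin{enumerate}
\item If some controller \eqref{eq:controller} stabilizes $K$ with decay rate greater than $\omega$, then {\rm(a)} and {\rm(b)} hold.
\item If {\rm(a)} and {\rm(b)} hold and the zeros of $G_{12}$ and $G_{21}$ in $\overline{\C_{-\omega}}$ are tame, then a periodic controller stabilizes $K$ with decay rate greater than $\omega$. Its gains can be chosen real if the plant is real and $K$ is symmetric about the real axis.
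\end{enumerate}
\end{theorem}

The classical formulas for $V_K$ turn the inequality in (b) into
\begin{align}
&c\notin\widehat K&&\text{if }\delta=0,\label{eq:hull}\\
&r<|c|\,e^{-\delta(\re\lambda+\omega)}&&\text{if $K$ is the disc of radius $r>0$ about $0$},\notag\\
&\frac{|c-c_1|+|c-c_2|}{c_2-c_1}>\cosh\big(\delta(\re\lambda+\omega)\big)&&\text{if }K=[c_1,c_2],\ c_1<c_2.\label{eq:interval}
\end{align}

We first prove necessity. For sufficiency we solve a scalar model problem and then transfer its solution to the plant.

\subsection{Necessity}
\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Let $E_c(t)$ be the closed-loop map $x^0\mapsto x(t)$. It is entire in $c$, and $\|E_c(t)\|\le Me^{-\widetilde\omega t}$ on $K$. Since $E_0(t)-T(t)$ has finite rank, (a) follows.

Let $(\lambda,c)$ be hidden with $\re\lambda\ge-\omega$. An unobservable eigenvector $x^0$ produces $y=0$ and $u=0$, so $E_c(t)x^0=e^{\lambda t}x^0$. An uncontrollable eigenfunctional satisfies $\psi E_c(t)=e^{\lambda t}\psi$. In either case
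\begin{equation}\label{eq:lower}
\|E_c(t)\|\ge e^{t\re\lambda}.
\end{equation}
We may assume that $V_K(c)<\infty$.

Suppose that $\delta>0$. Keep the controller connected, but regard $w$ in \eqref{eq:loop} as a free input. Then $z=z^0+\mathcal Zw$, where $z^0$ is linear in $x^0$, and neither $z^0$ nor $\mathcal Z$ depends on $c$. The direct path has lag $\delta_{11}$ and the path through the controller has lag $\delta_0$, so $\mathcal Z$ has lag $\delta$. Closing the loop gives $w=\sum_{k\le t/\delta}c^{k+1}\mathcal Z^kz^0$ on $[0,t]$. Hence $E_c(t)$ is a polynomial in $c$ of degree at most $1+t/\delta$. Applying \eqref{eq:BW} to its matrix elements, we obtain
\[
e^{t\re\lambda}\le Me^{-\widetilde\omega t}e^{(1+t/\delta)V_K(c)}.
\]
As $t\to\infty$, this gives $V_K(c)\ge\delta(\re\lambda+\widetilde\omega)$, which proves (b).

Suppose that $\delta=0$. If $V_K(c)=0$, then \eqref{eq:BW}, applied to Taylor polynomials, gives $\|E_c(t)\|\le Me^{-\widetilde\omega t}$. This contradicts \eqref{eq:lower}.
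\end{proof}

\subsection{A model problem}\label{sec:model}
Fix $\varepsilon>0$. For a tame sequence $\Lambda$ in $\overline{\C_0}$, let $\theta$ be the Blaschke product with zeros $\Lambda$ for the larger half-plane $\C_{-\varepsilon}$. Up to unimodular constants, its factors are $b_\lambda(s)=(s-\lambda)/(s+\bar\lambda+2\varepsilon)$.

\begin{proposition}\label{prop:model}
Let $K\ni0$ be compact, $g\in L^1_\varepsilon$, $P_1=\hat g$, $\delta_0\geq0$, and $\delta=\min\{\delta_0,\inf\supp g\}$. Suppose that
\begin{equation}\label{eq:modelcond}
V_K\big(1/P_1(\lambda)\big)>\delta\re\lambda\qquad\text{for all }\lambda\in\Lambda\text{ with }P_1(\lambda)\ne0.
\end{equation}
Then there are $L>0$ and $Q_0\in\mathcal P_L$ with lag $\delta_0$ such that $I-c(P_1+\theta Q_0)$ is invertible on $L^2$ for every $c\in K$.
\end{proposition}

The proof needs four lemmas, in which we keep these hypotheses. Since $\theta$ is an isometry on $L^2_\varepsilon$, the quotient
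\[
\Xi=L^2_\varepsilon/\theta L^2_\varepsilon
\]
is a Hilbert space. Write $[f]$ for the class of $f$. Let $W(t)$ and $N$ be the commuting operators induced on $\Xi$ by $\sigma_t$ and $P_1$.

\begin{lemma}\label{lem:quotient}
The operator $\theta$ has a causal inverse on $L^2_\loc$, bounded on each bounded interval. The operators $W(t)$ are invertible, and $\|W(t)^{-1}\|\lesssim e^{\alpha_0t}$ for some $\alpha_0>0$. For all large $\Delta$ there is a bounded operator $\rho:\Xi\to L^2(0,\Delta)$ with $[\rho\xi]=\xi$. The operator $N$ is compact.
\end{lemma}
\begin{proof}
By tameness,
\[
\sum_{\lambda\in\Lambda}\big(1-|b_\lambda(s)|^2\big)=\sum_{\lambda\in\Lambda}\frac{4(\re s+\varepsilon)(\re\lambda+\varepsilon)}{|s+\bar\lambda+2\varepsilon|^2}
\]
is bounded on $\C_{-\varepsilon}$. The moduli $|b_\lambda|$ have a common positive lower bound on some right half-plane and on the strip $-\varepsilon<\re s\le-\varepsilon/2$. Therefore $1/\theta$ is bounded on both sets. The first bound gives the causal inverse.

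Every $f\in L^2_\varepsilon$ thus agrees on $(0,t)$ with an element of $\theta L^2_\varepsilon$, so $W(t)$ is onto. If $\sigma_tf=\theta f_1$, then $f_1=0$ on $(0,t)$, and hence $f\in\theta L^2_\varepsilon$. So $W(t)$ is injective, and the strongly continuous semigroup $W$ extends to a group.

Let $f\in L^2_\varepsilon$ vanish on $(0,\Delta)$. By the Paley--Wiener theorem, $\hat f/\theta$ is, on the strip above, the bilateral Laplace transform of a function $f_1\in L^2_\varepsilon(\mathbb R)\cap L^2_{\varepsilon/2}(\mathbb R)$. Subtracting $\theta(f_11_{\mathbb R_+})$ from $f$ gives
\[
\|[f]\|\le\|f_1\|_{L^2_\varepsilon(-\infty,0)}\le\|f_1\|_{L^2_{\varepsilon/2}(\mathbb R)}\lesssim\|f\|_{L^2_{\varepsilon/2}}\le e^{-\varepsilon\Delta/2}\|f\|_{L^2_\varepsilon}.
\]
Let $\rho_0\xi$ be the restriction to $(0,\Delta)$ of the representative of $\xi$ of least norm. For large $\Delta$ the estimate shows that $\|\xi-[\rho_0\xi]\|\le\frac12\|\xi\|$, and a Neumann series yields $\rho$.

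Finally, $N\xi=[P_1\rho\xi]$, and convolution with $g\in L^1_\varepsilon$ is compact from $L^2(0,\Delta)$ to $L^2_\varepsilon$.
\end{proof}

Fix such a $\Delta\ge\delta_0+1$, and put
\[
h=g1_{[0,\delta_0]}+1_{(\delta_0,\delta_0+1]}.
\]
Then $h=g$ on $[0,\delta_0]$, $\supp h\subset[0,\Delta]$, and $\inf\supp h=\delta$. We shall control the auxiliary loop
\begin{equation}\label{eq:aux}
z=h*w+v,\qquad w=cz,
\end{equation}
through $v$, using a feedback with lag $\Delta$. The \emph{history} at time $t$ is the restriction of $w$ to $(t-\Delta,t)$, with its $L^2$ norm. A solution with $v=0$ is called \emph{free}.

The next lemma supplies an approximate inverse of $I-cN$. It is the only step in the proof of the proposition that uses \eqref{eq:modelcond}.

\begin{lemma}\label{lem:poly}
There are an integer $m\geq1$ and an $\mathcal L(\Xi)$-valued polynomial $\Gamma$ of degree at most $m$ such that $\Gamma-I$ has compact coefficients and, with $\ell=(m+1)\delta+2\Delta+1$,
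\[
\big\|W(\ell)^{-1}\big(I-(I-cN)\Gamma(c)\big)\big\|\le\tfrac18\qquad(c\in K).
\]
\end{lemma}
\begin{proof}
Let $R=1+\max_K|c|$. Decompose $\Xi$ into the finite-dimensional spectral subspaces $\Xi_\nu$ of the finitely many eigenvalues $\nu$ of $N$ with $|\nu|\ge e^{-\alpha_0\delta}/R$, and the remaining spectral subspace $\Xi_0$. These are invariant under the group $W$. On each of them we define $\Gamma$ so that the norm in question tends to zero, uniformly on $K$, as $m\to\infty$.

On $\Xi_0$ take $\Gamma(c)=\sum_{k=0}^m(cN)^k$. The operator to be estimated is $W(\ell)^{-1}(cN)^{m+1}$. It tends to zero because $N|_{\Xi_0}$ has spectral radius less than $e^{-\alpha_0\delta}/R$.

On $\Xi_\nu$ write $W(t)=e^{-tZ}$, and let $\lambda$ be an eigenvalue of $Z$ of largest real part. A common left eigenvector of $Z$ and $N$, composed with the projection onto $\Xi_\nu$, is a nonzero $\psi\in\Xi^*$ with $\psi W(t)=e^{-\lambda t}\psi$ and $\psi N=\nu\psi$. The bounded functional $f\mapsto\psi[f]$ on $L^2_\varepsilon$ is an eigenfunctional of all shifts. Hence $\re\lambda>-\varepsilon$, and this functional is a multiple of $f\mapsto\hat f(\lambda)$. It annihilates $\theta L^2_\varepsilon$, so $\lambda\in\Lambda$. Moreover, $\nu=P_1(\lambda)$.

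By \eqref{eq:modelcond} there are $n\geq1$ and a polynomial $p$ of degree at most $n$ with $\max_K|p|\le1$ and $|p(1/\nu)|>e^{n\delta\re\lambda}$. Put $j=\lfloor m/n\rfloor$. On $\Xi_\nu$, the polynomial $p(N^{-1})^j-p(c)^jI$ is divisible by $N^{-1}-cI$. Thus
\[
I-(I-cN)\Gamma(c)=p(c)^j\,p(N^{-1})^{-j}
\]
defines a polynomial $\Gamma$ of degree at most $m$. The norm to be estimated is bounded by a polynomial in $m$ times $e^{m\delta\re\lambda}|p(1/\nu)|^{-m/n}$, which tends to zero.
\end{proof}

Although $c$ is unknown, the loop \eqref{eq:aux} can evaluate $\Gamma(c)$. Say that a function $\Gamma:K\to\mathcal L(\Xi)$ is \emph{realizable in time $t$} if it is a uniform limit on $K$ of functions
\[
c\mapsto\mathsf R\,(I-c\,h*)^{-1}\mathsf E,\qquad\mathsf E\in\mathcal L\big(\Xi,L^2(0,t)\big),\quad\mathsf R\in\mathcal L\big(L^2(0,t),\Xi\big).
\]

\begin{lemma}\label{lem:realize}
A polynomial $\Gamma$ of degree at most $m$, such that $\Gamma-I$ has compact coefficients, is realizable in time $(m+1)\delta+\Delta+1$.
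\end{lemma}
\begin{proof}
If $\Gamma_i$ is realizable in time $s_i$ for $i=1,2$, then $\Gamma_1+\Gamma_2$ is realizable in time $s_1+s_2$. Indeed, take
\[
\mathsf E=\mathsf E_1+\mu\,\sigma_{s_1}\mathsf E_2,\qquad\mathsf Rz=\mathsf R_1\big(z|_{(0,s_1)}\big)+\mu^{-1}\mathsf R_2\big(z(s_1+\cdot)\big).
\]
One cross term vanishes by causality, and the other tends to zero as $\mu\to\infty$.

The identity is realizable in time $\Delta$. To see this, take $\mathsf E\xi=e^{\kappa t}\rho\xi$ and $\mathsf Rz=[e^{-\kappa t}z]$. The weights replace $h$ by $e^{-\kappa t}h$, which tends to zero in $L^1$ as $\kappa\to\infty$.

By compactness, it remains to realize in time $(m+1)\delta+1$ a function
\[
\sum_{j=0}^{r-1}\sum_{k=0}^mc^k\,\xi_{jk}\psi_j,\qquad\xi_{jk}\in\Xi,\quad\psi_j\in\Xi^*.
\]
We use Titchmarsh's convolution theorem, which says that the infima of the supports add under convolution.

Let $\delta>0$. We work on $(0,(m+1)\delta)$, with $e_j=1_{[j\delta/r,\infty)}$. There $h^{*k}*e_j$ vanishes for $k>m$. For $k\le m$ the supports begin at the distinct interior points or left endpoint $(k+j/r)\delta$, so these functions are linearly independent. Take $\mathsf E\xi=\sum_j\psi_j(\xi)e_j$, and choose $\mathsf R$ with $\mathsf R(h^{*k}*e_j)=\xi_{jk}$. This realization is exact.

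Let $\delta=0$. By additivity, it suffices to realize a single term in an arbitrarily short time $s_0$. Put $z_c=\sum_{k\geq0}c^kh^{*k}*1\in L^2(0,s_0)$. We claim that every monomial is a uniform limit on $K$ of functions $c\mapsto\int_0^{s_0}fz_c$, with $f\in L^2(0,s_0)$. If a measure on $K$ annihilates these functions, its moments $a_k$ satisfy $\sum_ka_kh^{*k}*1=0$ on $(0,s_0)$. Suppose that $a_{k_0}$ is the first nonzero moment. The operator $a_{k_0}I+\sum_{k\ge1}a_{k_0+k}h^{*k}*$ is a nonzero multiple of the identity plus a convolution with an integrable kernel on $(0,s_0)$, so it is invertible. Then $h^{*k_0}*1=0$ on $(0,s_0)$, contrary to Titchmarsh's theorem. All moments therefore vanish, and the Hahn--Banach theorem proves the claim. Now take $\mathsf E\xi=\psi_j(\xi)1$ and $\mathsf Rz=\xi_{jk}\int_0^{s_0}fz$.
\end{proof}

The last lemma removes an arbitrary history at any prescribed exponential rate.

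\begin{lemma}\label{lem:clean}
Let $\beta>0$. For every large integer $k$ there is a compact linear map from $w|_{(0,k-\Delta)}$ to an input $v$ supported in $[k,k+\Delta]$, independent of $c$, with the following property. If \eqref{eq:aux} starts from the history $\phi$ and $c\in K$, then the history at time $k+\Delta$ has norm at most $e^{-\beta k}\|\phi\|$.
\end{lemma}
\begin{proof}
Let $\|\phi\|\le1$, and let $w$ be the free solution. Its Laplace transform is $\hat w=c\hat f/(1-c\hat h)$, where $f=(h*\phi)1_{[0,\Delta]}$. Fix $\gamma>2\beta+2\log2$. By the Riemann--Lebesgue lemma there is $r>\gamma$ such that $|c\hat h(s)|\le1/2$ whenever $c\in K$, $\re s\ge-\gamma$ and $|s|\ge r$.

Move the contour of Laplace inversion to the boundary of this region, which consists of two vertical half-lines and a circular arc. This gives $w=w_1+w_2$ on $\mathbb R_+$, where $\|w_1\|_{L^2_\gamma}\lesssim1$ by Plancherel's theorem, and $w_2(t)$ is the integral of $e^{st}$ against a uniformly bounded function on the arc.

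Choose $a\in(0,1/2]$ with $|1-e^{-as}|\le e^{-\gamma-r}$ for $|s|=r$, and an integer $j$ with $ja\ge\Delta$. Let $p_k$ be the Taylor polynomial of degree $j-1$ of $(1-\zeta)^{-k}$. Its coefficients are positive and have sum at most $(k+1)^j$. The polynomial
\[
\pi_k(\zeta)=1-p_k(\zeta)(1-\zeta)^k
\]
is divisible by $\zeta^j$ and has degree less than $k+j$. Hence, on $I_k=(k-\Delta,k)$, the prediction $\widetilde w=\pi_k(\sigma_a)w$ uses only values of $w$ in $((k-j)/2-\Delta,\,k-\Delta)$. For large $k$ these times are positive. Estimating $w_1$ and $w_2$ separately, we obtain
\[
\|w-\widetilde w\|_{L^2(I_k)}\lesssim(k+1)^j\big(2^ke^{-\gamma k/2}+e^{-\gamma k}\big)=o(e^{-\beta k}).
\]
Apply $v=-h*(\widetilde w1_{I_k})$ on $[k,k+\Delta]$. From time $k$ on, the loop follows the free solution with history $(w-\widetilde w)|_{I_k}$. Free evolution over a time $\Delta$ is bounded uniformly on $K$, which proves the lemma.
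\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:model}]
We divide time into periods of length $L$, to be chosen below. Let $z^j,w^j\in L^2(0,L)$ be the signals in the $j$th period, shifted to start at $0$. The feedback stores an element of $\Xi$, updated by
\begin{equation}\label{eq:xi}
\xi^0=0,\qquad\xi^{j+1}=W(L)^{-1}\big(\xi^j+[z^j]-N[w^j]\big).
\end{equation}
We describe one period, starting at time $0$ with an arbitrary stored element $\xi$ and history $\phi$. The rules for $v$ will not involve $c$. In the estimates we assume that $w=cz$, $c\in K$, and $\|\xi\|+\|\phi\|\le1$. The implied constants are independent of $c$ and of the integer $n$ introduced below.

\emph{Step 1: iterative refinement.}
Apply Lemmas~\ref{lem:poly} and~\ref{lem:realize}, inserting an idle time $\Delta$ at the beginning. We obtain bounded operators $\mathsf E:\Xi\to L^2(\Delta,\ell)$ and $\mathsf R:L^2(0,\ell)\to\Xi$ such that
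\begin{equation}\label{eq:stage}
\big\|W(\ell)^{-1}\big(I-(I-cN)\mathsf R(I-c\,h*)^{-1}\mathsf E\big)\big\|\le\tfrac14\qquad(c\in K).
\end{equation}
Run $n$ stages of length $\ell$, and denote the shifted signals in stage $k=0,\dots,n-1$ by $z_k,w_k,v_k$. With $\eta_0=\xi$ and a constant $\mu>1$, set
\[
v_k=\mu^k\mathsf E\eta_k,\qquad\eta_{k+1}=W(\ell)^{-1}\big(\eta_k-\mu^{-k}(\mathsf Rz_k-N\mathsf Rw_k)\big).
\]
Let $\mu^k\phi_k$ be the history at time $k\ell$. By \eqref{eq:stage} and linearity, there is $M_1\ge1$, independent of $\mu$, such that
\[
\|\eta_{k+1}\|\le\tfrac14\|\eta_k\|+M_1\|\phi_k\|,\qquad\|\phi_{k+1}\|\le\frac{M_1}\mu\big(\|\eta_k\|+\|\phi_k\|\big).
\]
Take $\mu=16M_1^2$. Then $\|\eta_k\|+4M_1\|\phi_k\|$ is at least halved in each stage. So $\|\eta_n\|\lesssim2^{-n}$, and the history at time $n\ell$ has norm $\lesssim\mu^n$. Summing the recursion gives the exact identity
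\begin{equation}\label{eq:residual}
W(n\ell)\eta_n=\xi-(I-cN)\mathsf a(z),\qquad\mathsf a(z):=\sum_{k=0}^{n-1}\mu^{-k}W(k\ell)\mathsf Rz_k.
\end{equation}

\emph{Step 2: removal of the transient.}
Choose $\kappa>0$ with $e^{\alpha_0\kappa}\le3/2$, and then $\beta$ with $\mu e^{-\beta\kappa}\le1/2$. Starting at time $n\ell$, apply Lemma~\ref{lem:clean} with $k=\lceil\kappa n\rceil$. At time $L_1=n\ell+\lceil\kappa n\rceil+\Delta$ the history has norm $\lesssim2^{-n}$.

\emph{Step 3: replay.}
For a signal $f$, define
\[
\mathsf e(f)=-\sigma_{L_1+\Delta}\,\rho\,W(L_1+\Delta)^{-1}\big(\mathsf a(f)+[f1_{(0,L_1)}]\big).
\]
This depends only on $f|_{(0,L_1)}$ and is supported in $[L_1+\Delta,L_1+2\Delta]$. It satisfies
\begin{equation}\label{eq:echo}
[\mathsf e(f)]+[f1_{(0,L_1)}]=-\mathsf a(f).
\end{equation}
Put $L=L_1+3\Delta$, and on $[L_1,L]$ apply
\[
v=\mathsf e(z)-h*\mathsf e(w).
\]
Because $\mathsf e(w)=c\,\mathsf e(z)$, the solution of \eqref{eq:aux} on this interval is $z=\mathsf e(z)+z_{\rm f}$, where $z_{\rm f}\in L^2(L_1,L)$ is the free solution from the history at $L_1$. Thus $\|z_{\rm f}\|_{L^2}\lesssim2^{-n}$. The history at time $L$ is a restriction of $cz_{\rm f}$, so it obeys the same bound.

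By \eqref{eq:xi}, \eqref{eq:residual} and \eqref{eq:echo}, the next stored element is
\[
W(L-n\ell)^{-1}\eta_n+(I-cN)W(3\Delta)^{-1}\big[z_{\rm f}(L_1+\cdot)\big].
\]
Its norm is $\lesssim e^{\alpha_0\kappa n}2^{-n}\le(3/4)^n$. Fix $n$ so large that the map taking $(\xi,\phi)$ to its value one period later has norm at most $1/2$ for all $c\in K$.

\emph{Step 4: the operator $Q_0$.}
For arbitrary $w\in L^2_\loc$ and zero initial data, the rules above define $v$ and $\mathcal Mw:=z=h*w+v$. The operator $\mathcal M$ commutes with $\sigma_L$, and $w\mapsto v$ has lag $\Delta$. Hence $\mathcal M-P_1$ has lag $\delta_0$. Wherever $w$ enters the rules, it passes through $N$ or through convolution with $h$. Induction over the stages shows that $\mathcal M$ is compact on bounded intervals.

Consider $w=cz+f$ with $c\in K$. From one period to the next, the pair formed by the stored element and the history is acted on by the contraction of Step~3, plus a term of norm $\lesssim\|f^j\|$. This pair and $f^j$ bound $z^j$ and $w^j$. Consequently $f\in L^2$ implies $w\in L^2$, and $I-c\mathcal M$ is invertible on $L^2$. Taking $c=0\in K$, we also see that $\|\xi^j\|+\|z^j\|\lesssim2^{-j}\|w\|$ when $w$ is supported in $[0,L]$.

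Let $Q_0=\theta^{-1}(\mathcal M-P_1)$. It has lag $\delta_0$, commutes with $\sigma_L$, and has compact blocks. By \eqref{eq:xi},
\[
\rho\xi^j+z^j-P_1w^j-\sigma_L\rho\xi^{j+1}=\theta\chi_j
\]
for some $\chi_j\in L^2_\varepsilon$ of norm $\lesssim\|\xi^j\|+\|z^j\|+\|w^j\|$. Applying $\sigma_{jL}$ and summing gives $Q_0w=\sum_j\sigma_{jL}\chi_j$. The blocks of $Q_0$ therefore decay exponentially, and $Q_0\in\mathcal P_L$.
\end{proof}

\subsection{From the model to the plant}
Let $\mathcal H(t_*)=\{u\in H^1((0,t_*),U):u(0)=0\}$. We first construct a continuous-time feedback on a finite interval, using the observer form of the Youla parametrization.

\begin{lemma}\label{lem:continuous}
Under the hypotheses of Theorem~\ref{thm:main}, part 2, there are $t_*>0$ and a bounded causal operator $\mathcal F:L^2((0,t_*),Y)\to\mathcal H(t_*)$ such that $u=\mathcal Fy$ gives $\|x(t_*)\|\le\frac14e^{-\omega t_*}\|x^0\|$ for all $c\in K$.
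\end{lemma}
\begin{proof}
Multiplying all signals by $e^{\omega t}$ replaces $A$ by $A+\omega I$ and preserves lags. We may therefore assume that $\omega=0$.

\emph{Step 1: the nominal loop.}
By (a) there is a spectral decomposition $X=X_+\oplus X_-$, where $X_+$ is finite-dimensional, $A_+$ has its spectrum in $\overline{\C_0}$, and $T_-$ is exponentially stable \cite[Section~V.3]{EN}. Since $V_K(0)=0$, condition (b) excludes hidden pairs $(\lambda,0)$ with $\re\lambda\ge0$. Hence the system on $X_+$ is controllable and observable. Choose $F\in\mathcal L(X,U)$ vanishing on $X_-$, and $J\in\mathcal L(Y,X_+)$, so that $A_++B_+F$ and $A_++JC_+$ are Hurwitz. Put $A_F=A+BF$ and $A_J=A+JC$.

For a causal operator $Q$ to be chosen, consider
\begin{equation}\label{eq:observer}
\dot x_o=Ax_o+Bu-Jr,\quad x_o(0)=0,\qquad r=y-Cx_o,\qquad u=Fx_o+Qr.
\end{equation}
With $x_e=x-x_o$, we have $r=Cx_e$ and
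\begin{equation}\label{eq:error}
\dot x_e=A_Jx_e+dw,\qquad\dot x_o=A_Fx_o+BQr-Jr.
\end{equation}
Both equations are triangular with respect to $X_+\oplus X_-$, with exponentially stable diagonal parts. If $u\in H^1_\loc$ and $u(0)=0$, the $X_-$-component of $x_o$ is
\begin{equation}\label{eq:parts}
\int_0^tT_-(t-s)A_-^{-1}B_-\dot u(s)\dd s-A_-^{-1}B_-u(t).
\end{equation}
Here $A_-^{-1}B_-$ is bounded; this use of the resolvent is taken from \cite{LRT,Wakaiki}. We obtain
\begin{equation}\label{eq:youla}
z=z^0+P_1w+P_2Qr,\qquad r=r^0+P_3w,
\end{equation}
where $z^0$ and $r^0$ are the responses to $x^0$, and
\begin{gather*}
P_2(s)=H(sI-A_F)^{-1}B,\qquad P_3(s)=C(sI-A_J)^{-1}d,\\
P_1(s)=H(sI-A_J)^{-1}d-H(sI-A_F)^{-1}JP_3(s).
\end{gather*}
Admissibility of $d$ and \eqref{eq:parts} give $\varepsilon\in(0,1)$ with the following properties. The kernels of $P_1$ and $P_3$ lie in $L^1_\varepsilon$, the function $P_2/(s+1)$ is bounded and holomorphic on $\C_{-\varepsilon}$, and $z^0,r^0$ are continuous and of size $\lesssim e^{-\varepsilon t}\|x^0\|$.

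With $R=(sI-A)^{-1}$, the resolvent identity gives
\[
P_2=G_{12}(I-FRB)^{-1},\quad P_3=(I-CRJ)^{-1}G_{21},\quad P_1=G_{11}-P_2\,FRJ\,P_3.
\]
The functions $FRB$, $CRJ$ and $FRJ$ are rational and strictly proper. Thus the largest lags of $P_2$ and $P_3$ are $\delta_{12}$ and $\delta_{21}$, and their zeros in $\overline{\C_0}$ are tame. The kernel $g$ of $P_1$ agrees with $g_{11}$ on $[0,\delta_0]$, so $\min\{\delta_0,\inf\supp g\}=\delta$.

\emph{Step 2: zeros give hidden pairs.}
Let $\re\lambda\ge0$, $P_1(\lambda)\ne0$, and $c=1/P_1(\lambda)$. If $P_3(\lambda)=0$, then $x=(\lambda I-A_J)^{-1}d$ satisfies $Cx=0$, $Hx=P_1(\lambda)$ and $(\lambda I-A)x=d=cDx$. If $P_2(\lambda)=0$, then $\psi=H(\lambda I-A_F)^{-1}$ satisfies $\psi B=0$ and $\psi(\lambda I-A)=H$. In this case
\[
P_1(\lambda)=\psi(\lambda I-A-JC)(\lambda I-A_J)^{-1}d=\psi d,
\]
so $\psi\neq0$ and $\psi(\lambda I-A-cD)=0$. In either case $(\lambda,c)$ is hidden.

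Let $\theta_2,\theta_3$ be the Blaschke products for $\C_{-\varepsilon}$ formed from the zeros of $P_2,P_3$ in $\overline{\C_0}$. By (b), Proposition~\ref{prop:model} applies with $\theta=\theta_2\theta_3$. Write $Q_0=\sigma_{\delta_0}Q_1$ with $Q_1\in\mathcal P_L$, and put $\vartheta_2=e^{-\delta_{12}s}\theta_2$ and $\vartheta_3=e^{-\delta_{21}s}\theta_3$. Then $I-c\mathcal M$ is invertible on $L^2$ for $c\in K$, where $\mathcal M=P_1+\vartheta_3\vartheta_2Q_1$.

\emph{Step 3: moving $\vartheta_3$ to the right.}
The operator $\mathcal M'=P_1+\vartheta_2Q_1\vartheta_3$ satisfies $\vartheta_3\mathcal M'=\mathcal M\vartheta_3$. Let $c\in K$ and $f\in L^2$, and let $w\in L^2_\loc$ solve $(I-c\mathcal M')w=f$. Then $(I-c\mathcal M)\vartheta_3w=\vartheta_3f$, so $\vartheta_3w\in L^2$. Hence both $f_1=\theta_3w$ and $f_2=(1-cP_1)w$ lie in $L^2$.

By \eqref{eq:modelcond}, $\theta_3$ and $1-cP_1$ have no common zero in $\overline{\C_0}$. Since $P_1$ vanishes at infinity, $|\theta_3|+|1-cP_1|$ is bounded below there. The common quotient $\hat f_1/\theta_3=\hat f_2/(1-cP_1)$ therefore belongs to $H^2(\C_0)$. As $\theta_3$ is injective on $L^2_\loc$, this shows that $w\in L^2$. Thus $I-c\mathcal M'$ is invertible on $L^2$.

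\emph{Step 4: the outer factors.}
Let $\mathcal A$ be the algebra of holomorphic functions on $\C_0$ that are continuous on $\overline{\C_0}\cup\{\infty\}$. The Beurling--Rudin theorem \cite{Rudin} describes each nonzero closed ideal of $\mathcal A$. The ideal consists of all functions in $\mathcal A$ that vanish at its common boundary zeros and are divisible in $H^\infty$ by the greatest common inner divisor of its members.

Consider the closed ideal generated by the entries of $P_2/(s+1)^2$. These entries are holomorphic across the imaginary axis, so the singular part of their common inner divisor is an exponential. By the Paley--Wiener theorem it is $e^{-\delta_{12}s}$. The ideal therefore contains $\vartheta_2\varphi_j$ for every $j$. Thus $\vartheta_2\varphi_j$ is a uniform limit of products $P_2a$, where the entries of the column $a$ are $(s+1)^{-2}$ times polynomials in $(s+1)^{-1}$. Likewise, $\varphi_j\vartheta_3$ is a uniform limit of products $bP_3$ with rows $b$ of this form.

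By Lemma~\ref{lem:periodic}, a choice $Q=aQ_1b$ makes $P_1+P_2QP_3\in\mathcal P_L$ arbitrarily close to $\mathcal M'$. Since $K$ is compact, we can fix $Q$ and $\gamma\in(0,\varepsilon)$ so that the operators $I-c(P_1+P_2QP_3)$, $c\in K$, have uniformly bounded inverses on $L^2_\gamma$, and so that $Q_1$ is bounded on $L^2_\gamma$.

\emph{Step 5: decay of the state.}
Let $\|x^0\|\le1$, and decrease $\gamma$ if necessary so that it is below the decay rates in \eqref{eq:error}. By \eqref{eq:youla}, the signals $w$, $r$, $Qr$ and $\frac{\mathrm d}{\mathrm dt}Qr$ are bounded in $L^2_\gamma$, uniformly in $c$, and $(Qr)(0)=0$. By \eqref{eq:parts}, $z^0+P_2Qr$ is continuous and of size $\lesssim e^{-\gamma t}$.

The solution of $w=c(z^0+P_2Qr+g*w)$ is therefore continuous. Split $g$ into a kernel in $L^2_\gamma$ and a kernel of small $L^1_\gamma$ norm. The first part is estimated by the Cauchy--Schwarz inequality, and the second is absorbed into $\sup_{s\le t}e^{\gamma s}|w(s)|$. This gives $|w(t)|\lesssim e^{-\gamma t}$. Admissibility of $d$, together with \eqref{eq:error} and \eqref{eq:parts}, now yields $\|x(t)\|\lesssim e^{-\gamma t}$. Choose $t_*$ large enough that $\|x(t_*)\|\le1/4$.

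In \eqref{eq:observer}, the map $r\mapsto u$ is causal and bounded from $L^2$ to $\mathcal H(t_*)$. Also $y=r+Cx_o$, with $\|x_o(t)\|\lesssim\|r\|_{L^2(0,t)}$ on $[0,t_*]$. By Volterra iteration, $r\mapsto y$ has a bounded causal inverse on this interval. The resulting map $y\mapsto u$ is $\mathcal F$.
\end{proof}

It remains to sample this feedback.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Take $t_*$ and $\mathcal F$ from Lemma~\ref{lem:continuous}, and let $\tau=t_*/n$. For $k\tau\le t<(k+1)\tau$ and $0\le k<n$, put
\[
y_\tau(t)=y(k\tau),\qquad u(t)=\widetilde u(k\tau),\qquad\text{where }\widetilde u=\mathcal Fy_\tau.
\]
By causality this has the form \eqref{eq:controller}. Write $s_\tau=\tau\lceil s/\tau\rceil$, and let $S_c$ vanish at negative times. Then \eqref{eq:solution} becomes
\[
x(t)=T_c(t)x^0+\int_0^tS_c(t-s_\tau)\,\widetilde u'(s)\dd s.
\]
All the following estimates are uniform in $c\in K$, $\|x^0\|\le1$ and $t\le t_*$.

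Since $\|\widetilde u'\|_{L^2(0,t)}\lesssim\|y_\tau\|_{L^2(0,t)}$, Gronwall's inequality bounds $\|x(t)\|$ and $\|\widetilde u'\|_{L^2}$ independently of $\tau$. By uniform continuity of $S_c$, replacing $s_\tau$ by $s$ causes an error $o(1)$ as $\tau\to0$. Combined with the equicontinuity of $CT_c(\cdot)x^0$, this shows that $y_\tau-y=o(1)$. Hence
\[
x(t)=T_c(t)x^0+\int_0^tS_c(t-s)\,(\mathcal FCx)'(s)\dd s+o(1).
\]
A second application of Gronwall's inequality shows that $x$ differs by $o(1)$ from the solution under $u=\mathcal Fy$. For large $n$ we thus have $\|x(t_*)\|\le\frac12e^{-\omega t_*}\|x^0\|$. Restarting the controller at each multiple of $t_*$ gives a periodic controller with decay rate $\omega+(\log2)/t_*$.

Finally, let the plant be real and $K$ symmetric. Then $F$, $J$, $\theta_2$ and $\theta_3$ can be chosen real. The space $\Xi$ inherits a conjugation, with respect to which $N$, $W$ and $\rho$ are real, and $h$ is real. The inequalities required of $\Gamma$ in Lemma~\ref{lem:poly}, of $f$ in Lemma~\ref{lem:realize}, and of $a$ and $b$ in Lemma~\ref{lem:continuous} are each convex and invariant under conjugation. We may replace each of these objects by its average with its conjugate. The finite-rank approximations in Lemma~\ref{lem:realize} can then be chosen real, and all other steps preserve realness.
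\end{proof}

\section{Examples}\label{sec:examples}
We take $\omega=0$ throughout this section.

\subsection{Heat equation with a large boundary perturbation}
Consider the rod of \cite[Section~4.1]{Wakaiki}, with only its mean temperature measured:
\[
x_t=x_{\zeta\zeta},\quad x_\zeta(1,t)=u(t),\quad x_\zeta(0,t)=c\int_0^1k(\zeta)x(\zeta,t)\dd\zeta,\quad y(t)=\int_0^1x(\zeta,t)\dd\zeta.
\]
Assume that $k\in L^2(0,1)$ is continuous at $1$ and that $k(1)\ne0$. Here $A$ is the Neumann Laplacian on $L^2(0,1)$, $B$ is the Dirac mass at $1$, and $d$ is minus the Dirac mass at $0$, which is $L^2$-admissible \cite{Wakaiki}. The semigroup is compact, so (a) holds. With $s=\mu^2$,
\[
G_{12}(s)=\frac1{\mu\sinh\mu}\int_0^1k(\zeta)\cosh(\mu\zeta)\dd\zeta,\qquad G_{21}(s)=-\frac1s.
\]
We have $sG_{12}(s)\to k(1)$ as $s\to\infty$ in $\overline{\C_0}$. Thus there are only finitely many unstable zeros, and $\delta=0$.

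An eigenfunction for $\lambda=\mu^2$ is a multiple of $\cosh(\mu(1-\zeta))$, whose mean is nonzero when $\re\lambda\ge0$. Hence no unstable mode is unobservable. An uncontrollable eigenfunctional is given by a function $\psi$ with
\[
\psi''-\lambda\psi=c\,\psi(0)k,\qquad\psi'(0)=\psi'(1)=\psi(1)=0.
\]
Solving from $\zeta=1$, we find that a nonzero solution exists exactly when
\[
\int_0^1k(\zeta)\cosh(\mu\zeta)\dd\zeta=0,\qquad c\int_0^1k(\zeta)\frac{\sinh(\mu\zeta)}\mu\dd\zeta=1.
\]
Let $\mathcal E$ be the finite set of gains $c$ obtained in this way with $\re\mu^2\ge0$. By \eqref{eq:hull}, a compact set $K\ni0$ can be stabilized if and only if $\widehat K\cap\mathcal E=\emptyset$.

For $k=1_{[1/2,1]}$ the first integral is $\mu^{-1}\sinh(\mu/2)\big(2\cosh(\mu/2)-1\big)$. Its zeros are nonzero and purely imaginary, so $\mathcal E$ is empty. For every $c^*>0$, one real periodic controller therefore stabilizes the rod for all $|c|\le c^*$.

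\subsection{Gain margin in the presence of dead time}
Let $(A_0,b_0,C_0)$ be a real, minimal, finite-dimensional single-input system, and let $\alpha>0$ be the largest real part of an eigenvalue of $A_0$. Consider
\begin{align*}
\dot x_1(t)&=A_0x_1(t)+k\,b_0x_2(t),\qquad y(t)=C_0x_1(t),\\
\dot x_2(t)&=-x_2(t)+u(t-h_1)+\kappa\,u(t-h_1-h_2),
\end{align*}
where $h_1,h_2>0$ and $\kappa\in\mathbb R$. The unknown gain $k=1+c$ lies in $[k_1,k_2]$, with $0<k_1\le1<k_2$. Assume that $1+\kappa e^{-h_2\lambda}\ne0$ at the eigenvalues $\lambda\in\overline{\C_0}$ of $A_0$.

Representing the delays by a transport equation on $L^2(0,h_1+h_2)$ puts this plant in the form \eqref{eq:plant}, with $d=b_0$ and $Hx=x_2$. The semigroup eventually has finite rank, and
\[
G_{11}=0,\qquad G_{12}(s)=\frac{e^{-h_1s}(1+\kappa e^{-h_2s})}{s+1},\qquad G_{21}(s)=C_0(sI-A_0)^{-1}b_0.
\]
So $\delta=h_1$. The unstable zeros are tame, although there are infinitely many of them if $|\kappa|\ge1$.

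Let $\re\lambda\ge0$. An eigenvector for $\lambda$ has only an $x_1$-component, so it is observable. An eigenfunctional is determined by its components $\psi_1,\psi_2$, which satisfy $\psi_1A_0=\lambda\psi_1$ and $(\lambda+1)\psi_2=k\psi_1b_0$. Moreover, $\psi B=\psi_2e^{-h_1\lambda}(1+\kappa e^{-h_2\lambda})$. The hidden pairs with $\re\lambda\ge0$ are therefore exactly the pairs $(\lambda,-1)$ in which $\lambda$ is an eigenvalue of $A_0$.

Condition \eqref{eq:interval} reads $k_1+k_2>(k_2-k_1)\cosh(h_1\alpha)$. Thus one linear sampled-data controller stabilizes all gains in $[k_1,k_2]$ if and only if
\[
\frac{k_2}{k_1}<\coth^2\frac{h_1\alpha}2.
\]
The margin depends only on the dead time and the most unstable pole. The other poles and the unstable zeros do not affect it. It is finite although each positive gain is stabilizable on its own, and it tends to infinity as $h_1\to0$, in agreement with \cite{FG}.

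\section{Conclusion}
For an admissible rank-one perturbation satisfying Assumption~\ref{ass}, and with tame zeros, we have determined which compact sets of gains containing the nominal value can be stabilized by one linear sampled-data controller at a prescribed decay rate. Besides the essential growth bound, the answer involves only the hidden modes, the lag around the perturbation, and the Green function of the set. In this setting, aperiodic sampling and unlimited memory achieve nothing that a periodic finite-dimensional controller cannot.

The construction uses long periods and large gains, and we make no claim about its sensitivity to noise. Tameness is needed only in our proof of sufficiency. We do not know whether it can be dropped, or what the criterion is for perturbations of higher rank.

\end{document}
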